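# The Cost of Rate Perturbation in a Load Balancing Problem: A Sharp Factor of Two for Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A central scheduler splits a stream of jobs at random among first-come-first-served processors whose service times are independent and have finite variance. To tune the split on-line, Simha and Kurose estimate each processor's marginal delay by perturbing its arrival rate. If this is done by the standard method of contracting time, and arrivals are not Poisson, the estimate can have the wrong limit, by an arbitrarily large factor. We determine the worst-case cost of this error. For every renewal arrival process and any number of processors, a policy that balances the limiting estimates has at most twice the mean delay of the best random split. An example shows that the constant two cannot be lowered. The sharp constant is 4/3 for interarrival times that are new worse than used, and also in the limit where every processor's share of the jobs is small. For stationary ergodic arrivals with finite mean delays at all stable loads, we prove the upper bound 36/11.

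## 1. Introduction

Simha and Kurose [15] study a scheduler that sends each job to processor $i$ with probability $x_i$. The arrival and service distributions are unknown, and the probabilities are adjusted by stochastic approximation until the estimated marginal delays agree. The convergence theorems of [15] assume unbiased or consistent estimates. The estimator proposed there for general distributions is Perturbation Analysis, which measures the effect of a small increase in a queue's arrival rate $r_i=\lambda x_i$. Equation (2) of [15] converts this into a derivative with respect to $x_i$ by the chain rule.

The delay, however, depends on how the rate is increased. The usual construction in Perturbation Analysis moves the existing jobs closer together, whereas raising $x_i$ inserts new jobs between them. For a Poisson stream, the case simulated in [15], the two operations agree in distribution. In general they do not. Suppose that one job reaches the scheduler each second and that service takes exactly one second. No job ever waits, so the marginal delay is 1. But the slightest contraction of time makes consecutive jobs overlap, and the estimated marginal delay is $1/(1-x_i)$.

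In this paper we ask what guarantee survives without the Poisson assumption. Since the error in the gradient is unbounded, one might expect none. Our main result is that, for renewal arrivals, the worst-case ratio of the resulting mean delay to the optimal one is exactly two. The proof rests on new distribution-free inequalities between the two derivatives of the GI/G/1 delay. They show that a large overestimate is possible only at a processor that already receives nearly all the jobs, so that few jobs are diverted by it.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 states the bounds, and Section 5 constructs the examples that make the constants 2 and 4/3 sharp. Section 6 concludes, and the remaining proofs are in the appendix.

## 2. Problem Definition

There are $K\ge2$ first-come-first-served processors. Arrivals, service times and routing decisions are mutually independent.

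- *Arrival process.* The interarrival times at the scheduler are nonnegative, with mean $1/\lambda\in(0,\infty)$. We write $A$ for a typical one.
- *Service requirements.* The service times at processor $i$ are positive and i.i.d., with mean $m_i$ and finite variance. A share $x\in[0,1]$ is *stable* for $i$ if $\lambda xm_i<1$.
- *Policies.* A probability vector $X=(x_1,\dots,x_K)$ is *feasible* if every $x_i$ is stable and $x_i\ge q$. Here $q\in[0,1/K)$ is the floor called $q_{min}$ in [15]. We assume that a feasible policy exists.
- *Performance metric.* Let $w_i(x)$ be the stationary mean waiting time at processor $i$ when its share is $x$. Put $D_i(x)=m_i+w_i(x)$ and $D(X)=\sum_i x_iD_i(x_i)$. Let $D^*$ be the infimum of $D$ over feasible policies.

Let $w_i(x,h)$ be the mean waiting time after all interarrival times are divided by $1+h$. The *true* and *measured* marginal delays are

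$$
f_i(x)=D_i(x)+xw_i'(x),\qquad
g_i(x)=D_i(x)+\lim_{h\downarrow0}\frac{w_i(x,h)-w_i(x)}{h}.
$$

With time contraction and $h=\Delta r_i/r_i$, the estimate formed from equations (1) and (2) of [15] tends to $g_i$ when we first let the observation period grow and then let $\Delta r_i\downarrow0$.

We call a feasible policy *balanced* if there is a level $\gamma$ such that

$$
g_i(x_i)\ge\gamma\ \text{ for all } i,\qquad g_i(x_i)=\gamma\ \text{ whenever } x_i>q. \tag{1}
$$

These are the Kuhn-Tucker conditions with $g_i$ in place of $f_i$. They describe the policy that a gradient projection algorithm seeks when it is given these measurements. Our problem is to find the supremum of $D(X)/D^*$ over all systems and all balanced $X$.

The report [15] does not spell out how its rate perturbation is generated, and our results concern time contraction. They apply to every balanced policy, whichever iteration is used to find it. We do not study the convergence of a particular iteration.

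## 3. Approaches in Earlier Work

### 3.1 Estimating marginal delays

On-line estimates of marginal delay for routing go back to Segall [14] and Bello [3], where both the removal of customers and the contraction of time appear. Cassandras, Abidi and Towsley [6] combined Perturbation Analysis with a routing algorithm. Zazanis and Suri [18] give its busy-period formula for the GI/G/1 queue.

It is well known that such estimates can have the wrong limit [10], and several methods are designed to obtain the right one. The phantom method of Brémaud and Vázquez-Abad [4] differentiates by removing jobs. Vázquez-Abad and Kushner [16] study the substitution of one sensitivity for another. Wang and Rhee [17] construct unbiased steady-state derivative estimators for parameterized Markov chains. We know of no earlier distribution-free bound on the delay that results from using the time-contraction derivative in place of the routing derivative.

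Lemma 1 below collects the perturbation and phantom formulas in the form we need. It also gives the convexity of delay under Bernoulli routing, which is known (see [8]).

### 3.2 Balancing the wrong quantity

The loss from equalizing delays rather than marginal delays is the price of anarchy. It is 4/3 for affine delays and unbounded for general convex delays [13]. For $K$ parallel M/M/1 queues its worst-case value is $K$ [9]. Meir and Parkes [12] bound the loss when users act on biased costs, in terms of the relation between the biased and true costs.

Here that relation has to be derived from the queue, and neither $g_i/f_i$ nor $g_i/D_i$ is bounded. Our last step, Lemma 4, follows the link-by-link method of this literature [7]. Our second example realizes Pigou's network [13] with queues.

## 4. Bounds for Balanced Policies

We use three hypotheses on the arrivals.

*H1.* The interarrival times are i.i.d.

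*H2.* H1 holds and $A$ is new worse than used: $P(A>u+v)\ge P(A>u)P(A>v)$ for all $u,v\ge0$. This includes all hyperexponential distributions.

*H3.* The interarrival times are stationary and ergodic, and $w_i(x,h)<\infty$ whenever $h\ge0$ and $(1+h)\lambda xm_i<1$.

Since service times have finite variance, H1 implies H3 [2, Chapter X]. Under H1 a balanced policy always exists, as shown in the appendix. The first theorem concerns a single processor, so we drop the index $i$.

**THEOREM 1:** Assume H1 and let $x$ be stable.

(a) If $x<1$, then
$$
g-f\le\frac{xm}{1-x}+xw'-w
\qquad\text{and}\qquad
g-f\le\frac{xm+2w}{1-x}. \tag{2}
$$

(b) If $x<1/2$, then $g\le\dfrac{1-x}{1-2x}\,f$.

(c) Under H2, $g\le f$.

(d) The identity $g=f$ holds for all service distributions and all stable shares if and only if the arrivals are Poisson.

PROOF: In the appendix.

**THEOREM 2:** Under H1, every balanced policy satisfies
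$$
D(X)\le2D^*.
$$
For every $c<2$ there is a system satisfying H1 in which, for all sufficiently small $q\ge0$, every balanced policy has $D(X)>cD^*$. In this system $A$ is bounded and has a density, service times are constant, and no policy overloads any processor.

PROOF: The bound is proved in the appendix, and the example is in Section 5.1.

**THEOREM 3:** Let $X$ be balanced and let $\xi=\max_i x_i$.

(a) Under H2, $D(X)\le\frac43D^*$.

(b) Under H1, if $\xi<1/2$ then $D(X)\le\frac43\cdot\frac{1-\xi}{1-2\xi}\,D^*$.

For every $\epsilon>0$ there is a system satisfying H2, with $q=0$, in which every balanced policy has $\xi<\epsilon$ and $D(X)>(\frac43-\epsilon)D^*$.

PROOF: The bounds are proved in the appendix, and the example is in Section 5.2.

**THEOREM 4:** Under H3, every balanced policy satisfies $D(X)\le\frac{36}{11}D^*$.

PROOF: In the appendix.

We add three remarks. First, both inequalities in (2) are equalities for the unit-time queue of the introduction. The proof of Theorem 2 uses their average.

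Second, these results do not contradict the convergence theorems of [15]. They show that the hypothesis of those theorems, that the estimates are centered on $f_i$, fails in general for time contraction. Theorem 2 gives the best uniform guarantee that can replace optimality.

Third, none of the constants depends on $K$, on the load or on any variance. By contrast, equalizing the delays themselves, an option considered at the end of [15], can lose a factor approaching $K$ even for M/M/1 queues [9].

## 5. Extremal Examples

Both examples use formulas from the appendix.

### 5.1 The factor two

Fix $\ell\ge2$, $\delta=\ell^{-2}$ and $\epsilon\in(0,1)$. With probability $1-\delta$ let $A$ be uniform on $[1-\epsilon,1]$, and otherwise let it be uniform on $[\ell^3,\ell^3+1]$. Processor 1 has constant service time 1. There are $n$ slow processors with constant service time $\ell$. Since $EA>\ell$, every share is stable.

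By Lemma 1, $g_1=1+EV_\tau$, where $\tau$ is the last time at which the walk $Z$ attains its maximum. This walk does not decrease as long as jobs go to processor 1 and gaps are short. Hence

$$
g_1(x)\ge\sum_{k\ge0}\big(x(1-\delta)\big)^k\ge\frac1{1-x+\delta}.
$$

Let $X$ be balanced. Some slow processor has share at most $1/n$, so $\gamma\le\gamma_n:=g_2(1/n)$. By Lemma 1, $\gamma_n$ decreases to $g_2(0)=\ell$ as $n\to\infty$.

If $x_1>q$, then $g_1(x_1)=\gamma$, and so $1-x_1\ge1/\gamma_n-\delta$. If $x_1=q$, the same inequality holds because $q<1/2$ and $\gamma_n\ge2$. Counting service times alone,

$$
D(X)\ge1+(\ell-1)\Big(\frac1{\gamma_n}-\delta\Big)\ \longrightarrow\ 1+\Big(1-\frac1\ell\Big)^2\qquad(n\to\infty).
$$

The policy $(1-nq,q,\dots,q)$ has delay tending to $1+w_1(1)$ as $q\to0$. Also $w_1(1)\to0$ as $\epsilon\to0$, by dominated convergence, since no job waits when $\epsilon=0$. Choose $\ell$ large, then $\epsilon$ small, then $n$ large. For all small $q$, the ratio $D(X)/D^*$ then exceeds any given $c<2$. □

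### 5.2 The factor 4/3

Let $k\ge2$ be an integer and let $q=0$. With probability $k^2/(1+k^2)$ let $A=0$, and otherwise let $A$ be exponential with mean $(1+k^2)\alpha$. Then $EA=\alpha$ and H2 holds.

Consider a processor with constant service time $m<\alpha$. In the representation (11) of the function $\nu$, the first passage above $y$ takes $\nu(y)+1$ steps on average, and the mean overshoot is $(1+k^2)\alpha$. Wald's identity gives

$$
(\nu(y)+1)\alpha-xm\,\nu(y)=y+(1+k^2)\alpha,
\qquad\text{so}\qquad
\nu(y)=\frac{y+k^2\alpha}{\alpha-xm}.
$$

By (6) and Lemma 1, $w=x\int_0^m\nu$ and $g=m+xm\,\nu(w+m)$. Thus $m+w$ and $g$ are both at least $m(1+k^2x)$, and both tend to this value uniformly on $[0,1]$ as $\alpha\to\infty$.

Take $k$ fast processors with $m=1/k$ and $k^3$ slow ones with $m=1$. Their limiting functions are $1/k+kx$ and $1+k^2x$. Choose $\alpha$ so large that $D_i$ and $g_i$ exceed these by at most $1/k$.

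Let $X$ be balanced. Either a slow processor is used or a fast one has share at least $1/k$, so $\gamma\ge1$. Every processor in use has $D_i\ge\gamma-1/k$, and therefore $D(X)\ge1-1/k$. Some fast processor has share at most $1/k$, so $\gamma\le1+2/k\le2$. Since $g_i(x)\ge kx$ for all $i$, it follows that $\xi\le2/k$.

Spreading half the jobs evenly over each group gives $D^*\le3/4+2/k$. Letting $k\to\infty$ completes the example. □

## 6. Conclusions

Time contraction gives the correct marginal delay for all service distributions only when a renewal arrival stream is Poisson. For other renewal streams, balancing the measured values can come arbitrarily close to doubling the mean delay, and can do no worse. A scheduler that needs exact optimality should differentiate with respect to the routing decisions, for instance by removing jobs as in [4].

Two questions remain. Our examples use many processors, and we have not found the worst ratio for each fixed $K$. For correlated arrivals satisfying H3, we know only that the worst ratio lies between 2 and 36/11.

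## Appendix

### A.1 The two derivatives

Fix one processor and a stable share $x$. Number the scheduler's arrivals backwards from a reference arrival 0, and let $A_k$ be the gap between arrivals $k$ and $k-1$. Arrival $k$ brings work $s_k=S_k\mathbf 1\{\eta_k\le x\}$ to this processor, where $S_k$ is a service time and the $\eta_k$ are independent uniform variables on $(0,1)$. Put

$$
V_n=\sum_{k=1}^n s_k,\qquad T_n=\sum_{k=1}^nA_k,\qquad Z_n=V_n-T_n,\qquad M=\max_{n\ge0}Z_n .
$$

Then $Z_n\to-\infty$ and $w=EM$ [11]. Let $\tau$ be the last index at which $Z_n=M$. Define

$$
R_n=\max_{0\le l\le n}Z_l-Z_n,\qquad M_k=\max_{n\ge k}Z_n-Z_k,\qquad \Theta_k=R_{k-1}+A_k-M_k .
$$

The variable $\Theta_k$ is independent of $(S_k,\eta_k)$. Splitting the maximum at $k$ gives

$$
M=Z_{k-1}+R_{k-1}+(s_k-\Theta_k)^+=Z_k+M_k+(\Theta_k-s_k)^+ . \tag{3}
$$

Let $G(y)=\sum_{k\ge1}P(\Theta_k\le y)$, and abbreviate $I=xw'$ and $J=g-m$. Thus $f=m+w+I$ and $g-f=J-I-w$.

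**LEMMA 1:** Assume H3. On the stable shares, $w$ is nondecreasing, convex and differentiable, and $g$ is finite, nondecreasing and continuous. Moreover,

$$
J=EV_\tau=xE[S\,G(S)],\qquad I=xE\int_0^SG(y)\,dy,\qquad w\le I\le J. \tag{4}
$$

PROOF: With $v=h/(1+h)$ we have $w(x,h)=E\max_n(Z_n+vT_n)$. The maximum is convex in $v$ and integrable for small $v>0$. Its difference quotient decreases to $T_\tau$ as $v\downarrow0$. Hence $J=EM+ET_\tau=EV_\tau<\infty$. Since $\tau\ge k$ exactly when $s_k\ge\Theta_k$,

$$
EV_\tau=\sum_kE[s_k;\Theta_k\le s_k]=xE[S\,G(S)].
$$

For stable $x'$ and $x''$, define $G_{x',x''}$ as $G$, but with $R_{k-1}$ computed at share $x'$ and $M_k$ at share $x''$. It is nondecreasing in both shares.

Start with share $x''$ for every arrival, and change it to $x'$ for arrivals $1,2,\dots$ in turn. By (3), the $k$th change adds

$$
(x'-x'')\,E\big[(S_k-\Theta_k)^+-(-\Theta_k)^+\big]=(x'-x'')\,E\int_0^{S_k}\mathbf 1\{\Theta_k\le y\}\,dy
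$$

to the expected maximum. The successive maxima converge to the maximum at share $x'$, and they are dominated by the maximum at the larger of the two shares. Therefore

$$
w(x')-w(x'')=(x'-x'')\,E\int_0^SG_{x',x''}(y)\,dy. \tag{5}
$$

The difference quotients of $w$ are thus nonnegative and nondecreasing, so $w$ is nondecreasing and convex.

As $(x',x'')\to(x,x)$, each $\Theta_k$ is almost surely eventually equal to its value at $(x,x)$, because it depends locally on only finitely many $\eta_j$. Finiteness of $J$ at a positive stable share no smaller than $x'$ and $x''$ permits dominated convergence. This gives the formula for $I$ and the continuity of $g$. The formula for $J$ shows that $g$ is nondecreasing.

Finally, $w\le I$ by convexity and $w(0)=0$, and $I\le J$ because $G$ is nondecreasing. □

### A.2 Renewal arrivals

In this part we assume H1. Inside an expectation, $A$, $S$, $S'$, $s$ and $M$ denote independent variables, with $S'$ distributed as $S$ and $s$ as $s_1$. For real $y$ define

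$$
U(y)=\sum_{n\ge0}P(R_n\le y),\qquad N(y)=\int_0^yU(u)\,du,\qquad \nu(y)=EU(y-A).
$$

All three vanish for $y<0$, and $N$ is convex. Reversing the first $n$ steps shows that $R_n$ is distributed as $-\min_{l\le n}Z_l$. Hence $U(y)$ is the mean time for $Z$ to fall strictly below $-y$, which is finite. Restarting the walk at that time gives

$$
U(u+v)\le U(u)+U(v).
$$

This also holds, by monotonicity, when an argument is negative. In particular $U$ grows at most linearly, so $Q:=xEN(S)$ is finite.

The three terms of $\Theta_k$ are now independent. This fact, and (5) with $x'=x$ and $x''=0$, give

$$
G(y)=EU(y+M-A)=E\nu(y+M),\qquad w=xE\int_0^S\nu(y)\,dy=xEN(S-A). \tag{6}
$$

Subadditivity yields $G(t)\le G(y)+U(t-y)$ for $0\le y\le t$. Put $t=S$ and integrate over $y$. By (4) we get $J\le I+Q$, that is,

$$
g-f\le Q-w. \tag{7}
$$

The next two lemmas are used to bound $Q$.

**LEMMA 2:** For $y\ge0$ and $x<1$,
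$$
U(y)-EU\big(y-(A-M)^+\big)\le\frac1{1-x}. \tag{8}
$$

PROOF: Let $H_n=Z_n-\max_{k>n}Z_k=A_{n+1}-s_{n+1}-M_{n+1}$, which is independent of $R_n$. The index $n$ is the last one with $Z_n\ge M-y$ if and only if $y-H_n<R_n\le y$. Indeed, either condition forces $H_n>0$ and hence $M=Z_n+R_n$, and then the two conditions coincide.

There is exactly one such index, so summing the probabilities over $n$ gives

$$
1=E\big[U(y)-U\big(y-(A-s-M)^+\big)\big].
$$

The integrand is nonnegative. Keeping only the event $s=0$, which has probability $1-x$, proves (8). □

**LEMMA 3:** Let $b=xm>0$. Put $p(a)=E(1-M/a)^+$ for $a>0$, and $p(0)=0$. Then
$$
Ep(A)\ge\frac b{b+2w}.
$$

PROOF: The function $L(u)=E\min(M,u)$ is concave on the real line. It equals $u$ for $u\le0$ and $u(1-p(u))$ for $u\ge0$.

Restarting the walk when it first exceeds $u$ gives the known inequality $P(M>u+v)\ge P(M>u)P(M>v)$ for $u,v\ge0$ (compare [5]). Integrating over $v$ gives $w-L(u)\ge wP(M>u)$, that is, $L(u)\le wP(M\le u)$. Integrating this over $u$ gives

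$$
\frac2a\int_0^aL(u)\,du\le2w\,p(a)\qquad(a>0). \tag{9}
$$

We claim that for every $a\ge0$,

$$
L(a-b)+b\,(1-p(a))\le2w\,p(a). \tag{10}
$$

If $a\ge b$, bound the integral in (9) from below by the trapezoid rule with nodes $0$, $a-b$, $a$. The left side of (9) is then at least $L(a-b)+bL(a)/a$, which is the left side of (10). If $0<a<b$, a single trapezoid gives $2wp(a)\ge L(a)\ge a-bp(a)$, which is again (10). If $a=0$, both sides vanish.

By Lindley's equation, $M-\min(M,A-s)=(M+s-A)^+$ is distributed as $M$. Hence $EL(A-s)=0$. Since $Es=b$, Jensen's inequality gives $EL(A-b)\ge0$. Now put $a=A$ in (10) and take expectations. □

**PROOF OF THEOREM 1:** At $x=0$ we have $f=g=m$, so let $x>0$.

(a) By (8) and (6), $U(y)\le1/(1-x)+G(y)$ for $y\ge0$. Integrating over $[0,S]$ gives $Q\le xm/(1-x)+I$. With (7), this is the first inequality in (2).

For the second, let $\psi(a)=xE[N(S)-N(S-a)]$ for $a\ge0$. This function is concave and nondecreasing, $\psi(0)=0$, and $E\psi(A)=Q-w$. Then

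$$
\frac{xm}{1-x}\ \ge\ E\psi\big((A-M)^+\big)\ \ge\ E[\psi(A)p(A)]\ \ge\ E\psi(A)\,Ep(A)\ \ge\ (Q-w)\,\frac{xm}{xm+2w}.
$$

The first step integrates (8) over $[0,S]$. The second uses $\psi(ta)\ge t\psi(a)$ for $0\le t\le1$. The third is Chebyshev's inequality for two nondecreasing functions of $A$, and the fourth is Lemma 3. Now apply (7).

(b) Conditioning on the first step gives $U(y)=1+EU(y+s-A)$ for $y\ge0$. Integrate over $[0,S]$, multiply by $x$, and use $EN(s-A)=w$:

$$
Q=xm+(1-x)w+x^2EN(S+S'-A)-xw .
$$

Subadditivity of $U$ gives $N(2u)\le4N(u)$, so convexity gives $N(u+v)\le2N(u)+2N(v)$. The third term above is therefore at most $2x(Q+w)$. Rearranging, and using $w\le I$,

$$
(1-2x)(Q-w)\le x(m+2w)\le xf .
$$

With (7), this proves (b).

(c) Let $Y_k=T_k-V_{k-1}=A_1+\sum_{l<k}(A_{l+1}-s_l)$. The passage-time description of $U$ shows that

$$
\nu(y)=\sum_{k\ge1}P(Y_1\le y,\dots,Y_k\le y). \tag{11}
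$$

Let $u,v\ge0$, and let $O$ be the overshoot at the first index $k$ with $Y_k>u$. Restarting there gives $\nu(u+v)=\nu(u)+EU(v-O)$. Given $k$ and $(A_l,s_l)_{l<k}$, the overshoot has the law of $A-t$ given $A>t$, where $t=u-T_{k-1}+V_{k-1}\ge0$. Under H2 this is stochastically at least $A$. Hence $\nu(u+v)\le\nu(u)+\nu(v)$.

By (6), $G(t)\le G(y)+\nu(t-y)$ for $0\le y\le t$. Integrating as in (7) gives $J\le I+w$, that is, $g\le f$.

(d) For exponential $A$, every inequality in (c) is an equality. Conversely, take a constant service time $t$ and let $x\downarrow0$. By (4), (6) and the continuity shown in Lemma 1,

$$
\frac{g-f}x\ \longrightarrow\ t\,\nu_0(t)-2\int_0^t\nu_0(y)\,dy,\qquad \nu_0(y)=\sum_{k\ge1}P(T_k\le y).
$$

If the limit vanishes for all $t>0$, then $t^{-2}\int_0^t\nu_0$ is constant, so $\nu_0(t)=ct$ for some $c>0$. Taking transforms gives $Ee^{-zA}/(1-Ee^{-zA})=c/z$, and so $A$ is exponential. □

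**Existence of a balanced policy.** Suppose that $\bar x=1/(\lambda m)\le1$. Then $ES\ge EA$, so $P(S\ge A)>0$. By (4) and (6), $J\ge xE[S;S\ge A]\,U(0)$. At share $\bar x$ the walk has zero drift, and Wald's identity shows that its mean time to become negative is infinite. Fatou's lemma then gives $U(0)\to\infty$, and hence $g(x)\to\infty$, as $x\uparrow\bar x$.

The convex function $\sum_i\int_0^{x_i}g_i$ is lower semicontinuous on the closure of the feasible set, so it has a minimizer there. No coordinate of a minimizer is unstable, since otherwise the derivative toward a feasible policy would be $-\infty$. The Kuhn-Tucker conditions at the minimizer are (1).

### A.3 From one processor to the system

**LEMMA 4:** Assume H3, and let $X$ be balanced at level $\gamma$. Let $j$ minimize $f_i(x_i)$, and put

$$
\theta=\min\{1,\ f_j(x_j)/\gamma\},\qquad \kappa=\theta-\theta^2/4 .
$$

Then $D^*\ge\kappa D(X)$. If moreover $\theta<1$ and $1\le c\le1/\kappa$, then

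$$
cD^*-D(X)\ \ge\ (c-1)\,x_jD_j(x_j)-(1-c\kappa)(1-x_j)\,\gamma. \tag{12}
$$

PROOF: Some $x_i$ exceeds $q$, so $\gamma>0$. The functions $F_i(x)=xD_i(x)$ are convex, with derivatives $f_i$. Let $(y_1,\dots,y_K)$ be feasible. Let $B$ be the set of $i$ with $y_i<x_i$, with $j$ removed if $\theta<1$. For $i\notin B$, convexity gives

$$
F_i(y_i)+\theta\gamma(x_i-y_i)\ge F_i(x_i).
$$

For $i\in B$ we have $x_i>q$, so $g_i(x_i)=\gamma$. By (4), $x_iw_i'(x_i)\le\gamma$, and $d:=D_i(x_i)/\gamma$ lies in $(0,1]$. Write $y_i=x_i(1-ud)$ with $u>0$. Convexity and positivity of $D_i$ give $D_i(y_i)\ge\gamma d\,(1-u)^+$, and also $y_i\ge x_i(1-u)^+$. Hence

$$
F_i(y_i)+\theta\gamma(x_i-y_i)\ \ge\ x_i\gamma d\,\Big[\big((1-u)^+\big)^2+\theta u\Big]\ \ge\ \kappa F_i(x_i),
$$

because the bracket is smallest at $u=1-\theta/2$.

On summing over $i$, the linear terms cancel:

$$
\sum_iF_i(y_i)\ \ge\ \sum_{i\notin B}F_i(x_i)+\kappa\sum_{i\in B}F_i(x_i).
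$$

This proves the first claim. If $\theta<1$, then $j\notin B$ and $\sum_{i\in B}F_i(x_i)\le(1-x_j)\gamma$. Multiplying the last display by $c$ and subtracting $D(X)$ gives (12). □

**PROOF OF THE BOUND IN THEOREM 2:** For stable $x<1$, the average of the two inequalities in (2) is

$$
g-f\le\frac{x(m+w)}{1-x}+\frac{I+w}2,
\qquad\text{so}\qquad
(1-x)\Big(g-\frac32f\Big)\le x(m+w). \tag{13}
$$

The second form also holds, trivially, at a stable $x=1$.

If $\kappa\ge1/2$, the first claim of Lemma 4 suffices. Otherwise $\theta<1$, so $\theta\gamma=f_j(x_j)$. Since $2\kappa\ge\frac32\theta$ and $\gamma\le g_j(x_j)$, (13) gives

$$
(1-2\kappa)(1-x_j)\gamma\ \le\ (1-x_j)\Big(g_j(x_j)-\frac32f_j(x_j)\Big)\ \le\ x_jD_j(x_j).
$$

Thus the right side of (12) is nonnegative for $c=2$. □

**PROOF OF THE BOUNDS IN THEOREM 3:** Under H2, Theorem 1(c) gives $\theta=1$. Under H1 with $\xi<1/2$, Theorem 1(b) gives $\theta\ge(1-2\xi)/(1-\xi)$. In both cases apply $D^*\ge\kappa D(X)\ge\frac34\theta D(X)$. □

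**PROOF OF THEOREM 4:** Without independent gaps the walk cannot be restarted. We count pairs instead, in the spirit of Alon and Yuster [1].

Fix a processor and a stable $x<1$. Let $C_k=Z_k+M_k$, so that $|C_k-C_l|$ is the processor's idle time between arrivals $k$ and $l$. For $y\ge0$, let $\Pi_n(y)$ be the number of ordered pairs $(k,l)\in\{1,\dots,n\}^2$ with $s_k=s_l=0$ and $|C_k-C_l|\le y$. Pairs with $k=l$ are included.

Fix $t>0$, and cut the line into half-open cells of length $t$ with a uniformly random offset. Let $n_r$ be the number of $k\le n$ with $s_k=0$ and $C_k$ in cell $r$. Points within distance $t$ lie in equal or adjacent cells, so

$$
\Pi_n(t)\le\sum_r\big(n_r^2+2n_rn_{r+1}\big)\le3\sum_rn_r^2 .
$$

Two points at distance $z$ share a cell with probability $(1-z/t)^+$. Averaging over the offset therefore gives

$$
t\,\Pi_n(t)\le3\int_0^t\Pi_n(y)\,dy. \tag{14}
$$

By (3), $C_0-C_k=(\Theta_k-s_k)^+$. For $l<k$, the difference $C_l-C_k$ does not involve $s_l$. By stationarity, the pair $(k,l)$ is thus counted in $\Pi_n(y)$ with probability $(1-x)^2P(\Theta_{k-l}\le y)$. Consequently $E\Pi_n(y)/n$ increases to $(1-x)+2(1-x)^2G(y)$. Monotone convergence in (14) yields

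$$
t\,G(t)\le\frac t{1-x}+3\int_0^tG(y)\,dy .
$$

By (4), $J\le xm/(1-x)+3I$. Hence $(1-x)(g-3f)\le xm$, and this also holds at a stable $x=1$.

If $\theta\ge1/3$, then $\kappa\ge11/36$ and the first claim of Lemma 4 suffices. Otherwise take $c=36/11$, so that $3\theta\le c\kappa<1$. Then

$$
(1-c\kappa)(1-x_j)\gamma\ \le\ (1-x_j)\big(g_j(x_j)-3f_j(x_j)\big)\ \le\ x_jm_j\ \le\ (c-1)\,x_jD_j(x_j),
$$

and (12) completes the proof. □
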